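# A Short Proof of the Regret Comparison for Data-Driven Optimization under Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric model that feeds an optimization problem can be fitted by likelihood or by the cost of the resulting decisions. Elmachtoub, Lam, Lan and Zhang (2025) compared the regret tails of these two approaches at every sample size, using a Berry–Esseen theorem for $M$-estimators that rests on a randomized concentration inequality. We prove their comparison without either result. The main step is to split the sample in two. The Taylor remainders are controlled by the larger of the two half-sample sums, and conditioning on one half leaves an ordinary sum of independent vectors. The proof needs no additional assumptions. It also removes the logarithms from the error bounds and improves the one-parameter rate from $n^{-1/4}(\log n)^{3/4}$ to $n^{-1/2}$.

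## 1 INTRODUCTION

When the distribution in a stochastic optimization problem is unknown, a common remedy is to fit a parametric model and optimize against it. Estimate-then-optimize (ETO) fits the model by maximum likelihood. Integrated estimation-optimization (IEO) selects the parameter whose induced decision has the least empirical cost, in the spirit of Donti et al. (2017) and Elmachtoub and Grigas (2022).

Which approach is better depends on the model. Elmachtoub et al. (2023) showed that large samples favor ETO under correct specification and IEO under misspecification. Elmachtoub, Lam, Lan and Zhang (2025), henceforth ELLZ, connected these regimes. Their main result (Theorems 4 and 5) bounds the difference of the two regret tails from below and from above for every sample size. Lan et al. (2025) later studied local misspecification asymptotically. We know of no other proof of the finite-sample comparison.

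The hard input in ELLZ is the Berry–Esseen theorem for $M$-estimators of Shao and Zhang (2022). It extends the method of Chen and Shao (2007), and requires a Stein-type randomized concentration inequality together with estimates of how the remainder changes when one observation is replaced. The recent bounds of Cai et al. (2026) also use Stein's method and replacement estimates. ELLZ then pass from the estimator to its regret by truncation, using a density bound of Bobkov et al. (2020).

This paper replaces all of these steps by one conditioning argument, which handles the nonlinearity of the estimator and that of the regret together. Beyond textbook tools, we quote only the Berry–Esseen theorem for i.i.d. sums and the bound on the Gaussian measure near the boundary of a convex set. Both are also inputs to Shao and Zhang's proof. No result of ELLZ is assumed.

The comparison statements, the regret expansions and the eigenvalue coupling are due to ELLZ, and our last step (Appendix A.5) is a shortened form of theirs. Reducing normal approximation to a boundary layer of random width follows Chen and Shao (2007) and Shao and Zhang (2022). Bounding a remainder by the squared norm of a sum follows Pinelis and Molzon (2016); see Pinelis (2017) for maximum likelihood. Conditioning on blocks of a sample is also an established device (see, e.g., Jirak, 2026). Our contribution is the observation that here two blocks and a union bound suffice.

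## 2 SETUP AND PRELIMINARIES

Let $z_1,\dots,z_n$ be i.i.d. with law $P$. A decision $w$ in an open set $\Omega\subset\mathbb R^p$ has expected cost $v_0(w)=\mathbb E_P\,c(w,z)$ and regret $R(w)=v_0(w)-\min v_0$. The model consists of laws $P_\theta$ with densities $p_\theta$, indexed by an open convex set $\Theta\subset\mathbb R^q$. Let $w_\theta$ minimize $v(w,\theta)=\mathbb E_{P_\theta}c(w,z)$, and put $F(\theta)=R(w_\theta)$.

### 2.1 The Two Approaches

Write $Pf$ and $P_nf$ for population and sample means. The two approaches use the losses
$$m^{\rm ETO}_\theta(z)=-\log p_\theta(z),\qquad m^{\rm IEO}_\theta(z)=c(w_\theta,z).$$
For $a\in\{{\rm ETO},{\rm IEO}\}$, let $\theta^a$ minimize $Pm^a_\theta$ and let $\hat\theta^a$ minimize $P_nm^a_\theta$. As in ELLZ, the criteria are finite, the minima are attained in $\Theta$, and $\hat\theta^a$ is measurable. Put
$$R^a=F(\hat\theta^a),\qquad \kappa^a=F(\theta^a),\qquad \delta=\kappa^{\rm ETO}-\kappa^{\rm IEO}.$$
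Note that $\theta^{\rm IEO}$ minimizes $F$. The quantity to be bounded is
$$\mathcal D(t)=\mathbb P(R^{\rm ETO}\ge t)-\mathbb P(R^{\rm IEO}\ge t).$$

**Assumption 1 (Regularity).** Each loss is twice continuously differentiable in $\theta$, and its derivatives commute with $P$. There are constants $\mu,c_0>0$ and a function $K\ge0$ with $PK^4\le c_0^4$ such that, for both $a$ and all $\theta\in\Theta$,
$$P(m^a_\theta-m^a_{\theta^a})\ge\mu\|\theta-\theta^a\|^2,\qquad |m^a_\theta-m^a_{\theta^a}|\le K\|\theta-\theta^a\|,$$
$$\|\nabla^2m^a_\theta-\nabla^2m^a_{\theta^a}\|\le K\|\theta-\theta^a\|,\qquad \|\nabla^2m^a_{\theta^a}\|\le K.$$
The matrices $V^a=P\nabla^2m^a_{\theta^a}$ and $\Sigma^a=\operatorname{var}_P(\nabla m^a_{\theta^a})$ are at least $\mu I$.

**Assumption 2 (Smooth regret).** The Hessian $\nabla^2F$ is $L_1$-Lipschitz on $\Theta$, and $L_2=\sup_\Theta\|\nabla^2F\|<\infty$.

These follow from Assumptions 7 and 5 of ELLZ, respectively. Take $K$ to be the largest of their envelope functions and $\mu$ the smallest of their growth and eigenvalue constants. Their ninth-moment condition and their separate consistency assumptions will not be needed.

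**Notation.** Gradients are columns, and matrices carry the operator norm unless stated otherwise. Throughout, $Y\sim N(0,I_q)$ and $\Phi$ is the standard normal distribution function. The letter $C$ denotes constants depending only on $\mu$ and $c_0$. Define
$$M^a=\big((V^a)^{-1}\Sigma^a(V^a)^{-1}\big)^{1/2},\qquad H^a=\nabla^2F(\theta^a),\qquad \sigma=\|M^{\rm ETO}\nabla F(\theta^{\rm ETO})\|.$$
In particular $H^{\rm IEO}=V^{\rm IEO}>0$. Let $d^a_1\ge\dots\ge d^a_q$ be the eigenvalues of $M^aH^aM^a$. Keeping the names used by ELLZ, set
$$\mathbb G^a=\tfrac12\sum_jd^a_jY_j^2,\qquad \tau_1=\min_j\,(d_j^{\rm IEO}-d_j^{\rm ETO}),\qquad \tau_6=d_1^{\rm ETO}.$$

## 3 SHELLS OF RANDOM WIDTH

A small perturbation can move a normalized sum $W$ into or out of a convex set only if $W$ is near the boundary. The difficulty is that the size of the perturbation depends on the same data as $W$. Replacing that size by a deterministic high-probability bound costs a logarithm. The following lemma deals with the dependence directly.

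Call $A^+\setminus A^-$ a *shell* if $A^-\subset A^+\subset\mathbb R^q$ are convex Borel sets, possibly empty.

**Lemma 1 (Two halves).** *Let $S=(W,U)=n^{-1/2}\sum_{i=1}^n(\xi_i,\zeta_i)$, where the $(\xi_i,\zeta_i)$ are centered i.i.d. Euclidean vectors with $\operatorname{var}(\xi_i)=I_q$ and $\mathbb E\|(\xi_i,\zeta_i)\|^4\le\nu$. Let $(B_r)_{r\ge0}$ be an increasing family of shells such that $\{(x,r):x\in B_r\}$ is Borel. Suppose that*
$$\mathbb P(x+sY\in B_r)\le\alpha(1+r^3)\qquad\text{for all }x\in\mathbb R^q,\ s\in[\tfrac12,1],\ r\ge0.$$
*Then, with a constant $C_\nu$ depending only on $\nu$,*
$$\mathbb P(W\in B_{\|S\|})\le C_\nu(\alpha+n^{-1/2}).$$

If $S=S_1+S_2$ is split into halves, then $\|S\|\le2\max_j\|S_j\|$. We may therefore let one half determine the shell and apply the classical Berry–Esseen theorem to the other. All proofs are in Appendix A.

## 4 REGRET COMPARISON

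We first expand the estimators and their regrets (Section 4.1), then bound the errors of the expansions (Section 4.2), and finally compare the tails (Section 4.3).

### 4.1 Regret Expansions

For either approach, dropping the superscript on the right, define
$$X=\sqrt n\,M^{-1}(\hat\theta-\theta^a),\qquad W=-\sqrt n\,M^{-1}V^{-1}P_n\nabla m_{\theta^a},\qquad U=\sqrt n\,(P_n\nabla^2m_{\theta^a}-V).$$
We regard $U$ as a vector in $\mathbb R^{q^2}$ with the Euclidean norm, and put $S=(W,U)$.

**Lemma 2 (Linearization).** *Under Assumption 1, $S$ has the form required in Lemma 1 with $\nu\le C$. There is an event $E$ with $\mathbb P(E^c)\le C/n$ on which*
$$\|X\|\le2\|S\|,\qquad \|X-W\|\le C\|S\|^2/\sqrt n.$$

Define $\ell^a$ and $T^a$ by
$$R^a=\kappa^a+\ell^a+T^a/n,\qquad \ell^a=\nabla F(\theta^a)^\top(\hat\theta^a-\theta^a).\tag{1}$$
Since $\theta^{\rm IEO}$ minimizes $F$, we have $\ell^{\rm IEO}=0$. Lemma 2 already gives the "double benefit" of IEO.

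**Theorem 1 (ELLZ, Theorem 2).** *Under Assumption 1:*

1. *$R^a\to\kappa^a$ in probability, and $\kappa^{\rm ETO}\ge\kappa^{\rm IEO}\ge0$.*
2. *$\sqrt n(R^{\rm ETO}-\kappa^{\rm ETO})\to\sigma Y_1$ in distribution, while $\sqrt n(R^{\rm IEO}-\kappa^{\rm IEO})\to0$ in probability. Moreover, $\varphi(0)\le\mathbb E\varphi(\sigma Y_1)$ for every nondecreasing convex $\varphi$.*
3. *$T^a\to\mathbb G^a$ in distribution.*

The second-order terms favor ETO when $\tau_1\ge0$. ELLZ deduce this inequality from small misspecification, under the following conditions. We use them only in Proposition 1.

**Assumption 3 (Reference model).** Let $\tilde P=P_{\theta^{\rm ETO}}$. The matrices $\tilde V^a=\nabla^2\tilde Pm^a_\theta$ and $\tilde\Sigma^a=\operatorname{var}_{\tilde P}(\nabla m^a_\theta)$, evaluated at $\theta=\theta^{\rm ETO}$, are finite, and $\tilde V^a$ is nonsingular. The maps $v$ and $\theta\mapsto w_\theta$ are twice differentiable. Near $\theta^{\rm ETO}$ the densities have common support, and $\nabla_wv$, $\nabla_\theta\nabla_wv$ and the first two derivatives of $\int p_\theta$ can be computed under the integral. Finally, $B_0$ bounds $\|H^{\rm ETO}-H^{\rm IEO}\|$ and, for both $a$, $\|V^a-\tilde V^a\|$ and $\|\Sigma^a-\tilde\Sigma^a\|$.

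Form $\tilde M^a$ from $\tilde V^a$ and $\tilde\Sigma^a$ in the same way as $M^a$. Let $\tilde d^a_j$ be the decreasingly ordered eigenvalues of $\tilde M^aH^{\rm IEO}\tilde M^a$, and let $\tau_3=\min_j(\tilde d_j^{\rm IEO}-\tilde d_j^{\rm ETO})$. Put $C_{\rm mis}=7b^5$, where $b\ge1$ bounds the norms of $H^{\rm IEO}$, $(V^a)^{-1}$, $(\tilde V^a)^{-1}$, $\Sigma^a$ and $\tilde\Sigma^a$.

**Proposition 1 (ELLZ, Theorem 3 and Corollary 1).** *Under Assumptions 1 and 3, $\tau_3\ge0$ and, for every $j$,*
$$|d_j^{\rm IEO}-\tilde d_j^{\rm IEO}|+|d_j^{\rm ETO}-\tilde d_j^{\rm ETO}|\le C_{\rm mis}B_0.$$
*Hence $B_0\le\tau_3/C_{\rm mis}$ implies $\tau_1\ge0$ and $\mathbb G^{\rm ETO}\le\mathbb G^{\rm IEO}$.*

### 4.2 Finite-Sample Error Bounds

Lemmas 1 and 2 give a single estimate that covers both approaches and both orders of the expansion.

**Lemma 3 (Transfer).** *Suppose Assumption 1 holds. Let $g:\mathbb R^q\to\mathbb R$ be convex, and let $T$ be a random variable with*
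$$|T-g(X)|\le\eta\|X\|^k/\sqrt n,\qquad k\in\{2,3\}.$$
*Suppose $g(x+sY)$ has a density bounded by $\beta$ for all $x\in\mathbb R^q$ and $s\in[\frac12,1]$. Then*
$$\sup_t|\mathbb P(T\ge t)-\mathbb P(g(Y)\ge t)|\le C(1+\beta\eta)/\sqrt n.$$
*If $\eta=0$, the bound $C/\sqrt n$ holds without the density condition.*

The comparison involves the following error terms:
$$\begin{aligned}
C_n^{\rm ETO}&=\sup_t|\mathbb P(\sqrt n\,\ell^{\rm ETO}\ge t)-\mathbb P(\sigma Y_1\ge t)|,\\
G_n^{\rm ETO}&=\sup_t|\mathbb P(\sqrt n(R^{\rm ETO}-\kappa^{\rm ETO})\ge t)-\mathbb P(\sigma Y_1\ge t)|,\\
G_n^{\rm IEO}(t)&=\mathbb P(\sqrt n(R^{\rm IEO}-\kappa^{\rm IEO})\ge t),\\
D_n^a&=\sup_{t>0}|\mathbb P(T^a\ge t)-\mathbb P(\mathbb G^a\ge t)|.
\end{aligned}$$

**Proposition 2 (Error bounds).** *Under Assumptions 1 and 2, for all $n\ge1$,*
$$\begin{aligned}
&\text{(i)}&C_n^{\rm ETO}&\le\frac C{\sqrt n},\\
&\text{(ii)}&G_n^{\rm ETO}&\le\frac C{\sqrt n}\Big(1+\frac{L_2\|M^{\rm ETO}\|^2}{\sigma}\Big)&&\text{if }\sigma>0,\\
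&\text{(iii)}&G_n^{\rm IEO}(t)&\le2q\exp\Big(-\frac{\sqrt n\,t}{qL_2\|M^{\rm IEO}\|^2}\Big)+\frac C{\sqrt n}&&\text{if }t>0,\\
&\text{(iv)}&D_n^a&\le\frac C{\sqrt n}\Big(1+\frac{L_1\|M^a\|^3}{\sqrt{d_1^ad_2^a}}\Big)&&\text{if }H^a>0.
\end{aligned}$$
*In (iv), $d_2^a$ means $d_1^a$ when $q=1$.*

These bounds imply those in Propositions 1 and 2 of ELLZ, including the stated dependence on $q$, $L_1$, $L_2$, $\sigma$ and the eigenvalues. We check this in Appendix A.4. Table 1 compares the rates.

**Table 1.** Dependence of the error bounds on $n$.

| Error term | ELLZ | This paper |
|---|---|---|
| $G_n^{\rm ETO}$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |
| $D_n^a$, $q\ge2$ | $n^{-1/2}(\log n)^{3/2}$ | $n^{-1/2}$ |
| $D_n^a$, $q=1$ | $n^{-1/4}(\log n)^{3/4}$ | $n^{-1/2}$ |

### 4.3 Comparing the Regret Tails

We now state the main result of ELLZ, with its error terms bounded by Proposition 2. In both theorems, $n\ge1$ is arbitrary and $u=t-\kappa^{\rm IEO}$.

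**Theorem 2 (Lower bound; ELLZ, Theorem 4).** *Suppose Assumptions 1 and 2 hold and $\sigma>0$.*

*Case 1: $u\le0$. Then $\mathcal D(t)=0$.*

*Case 2: $u>0$. Then*
$$\mathcal D(t)\ge\Phi\Big(\frac{\sqrt n(\kappa^{\rm ETO}-t)}{\sigma}\Big)-G_n^{\rm ETO}-G_n^{\rm IEO}(\sqrt n\,u).$$
*The first term is at least $1-\exp\big(-n(\kappa^{\rm ETO}-t)^2/(2\sigma^2)\big)$ for $t<\kappa^{\rm ETO}$, equals $\frac12$ for $t=\kappa^{\rm ETO}$, and is nonnegative for $t>\kappa^{\rm ETO}$.*

**Theorem 3 (Upper bound; ELLZ, Theorem 5).** *Suppose Assumptions 1 and 2 hold, $H^{\rm ETO}>0$ and $\tau_1\ge0$. (Under Assumption 3, the last condition holds if $B_0\le\tau_3/C_{\rm mis}$.) Put $\gamma=1+\tau_1/\tau_6$.*

*Case 1: $u\le0$. Then $\mathcal D(t)=0$.*

*Case 2: $\delta>0$, $\tau_1>0$ and $u>\frac{\tau_1+\tau_6}{\tau_1}\delta$. For $0<\varepsilon<\frac{\tau_1}{\tau_1+\tau_6}u-\delta$,*
$$\mathcal D(t)\le-\mathbb P\big(nu\le\mathbb G^{\rm IEO}\le\gamma n(u-\delta-\varepsilon)\big)+D_n^{\rm ETO}+D_n^{\rm IEO}+C_n^{\rm ETO}+e^{-n\varepsilon^2/(2\sigma^2)},$$
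*where the exponential is read as $0$ if $\sigma=0$.*

*Case 3: $\delta=0$ and $u>0$. Then*
$$\mathcal D(t)\le-\mathbb P\big(nu\le\mathbb G^{\rm IEO}\le\gamma nu\big)+D_n^{\rm ETO}+D_n^{\rm IEO}.$$

Thus IEO is favored at thresholds between the two limiting regrets. Under the conditions of Theorem 3, ETO is favored at large thresholds, up to the stated errors.

## 5 CONCLUSIONS AND DISCUSSION

The finite-sample comparison of ETO and IEO follows from Gaussian approximation for ordinary sums. Every remainder is bounded by a power of the norm of one normalized sum, and splitting that sum in two removes the dependence that otherwise calls for a randomized concentration inequality.

The absence of a power of $q$ in Proposition 2 is not a high-dimensional improvement. Assumption 1, like the corresponding assumption of ELLZ, forces $q\le c_0^2/\mu$, so the constants in both papers already carry the dimension. We have not tried to make $C$ small, and the net used for Lemma 2 is wasteful. For explicit estimates in growing dimension, the general bounds of Shao and Zhang (2022) and Cai et al. (2026) remain the appropriate tools.

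## A FURTHER DETAILS AND PROOFS

### A.1 Supporting Theorems

We use two classical facts. In each, any constant depending only on $q$ would suffice.

**Berry–Esseen for sums** (Sazonov, 1968; Bentkus, 2003; in this form, Raič, 2019, Theorem 1.1). If $\xi_i\in\mathbb R^q$ are centered and i.i.d. with covariance $I_q$, then for every convex Borel set $A$,
$$\Big|\mathbb P\Big(n^{-1/2}\sum_{i=1}^n\xi_i\in A\Big)-\mathbb P(Y\in A)\Big|\le\frac{58\,q^{1/4}\,\mathbb E\|\xi_1\|^3}{\sqrt n}.\tag{2}$$

**Gaussian boundary bound** (Ball, 1993; with this constant, Raič, 2019, Proposition 1.1 and Theorem 1.2). Let $A$ be open and convex, and let $h\ge0$. Let $A^h$ be the set of points whose closed $h$-ball meets $A$, and $A^{-h}$ the set of points whose closed $h$-ball lies in $A$. Both sets are convex, and
$$\mathbb P(Y\in A^h\setminus A^{-h})\le2q^{1/4}h.\tag{3}$$

### A.2 Proof for Section 3

**Proof of Lemma 1.** We may assume $n\ge2$. Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Write $S=S_1+S_2$ and $W=W_1+W_2$ accordingly. Since $\|S\|\le2\max_j\|S_j\|$ and the shells increase,
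$$\mathbb P(W\in B_{\|S\|})\le\sum_{j=1}^2\mathbb P\big(W_1+W_2\in B_{2\|S_j\|}\big).$$

For $j=1$, condition on the first part of the sample. This fixes both $W_1$ and the shell. The independent vector $W_2$ is a standardized sum of $n_2\ge n/3$ terms, multiplied by $s=\sqrt{n_2/n}\in[\frac12,1]$. Apply (2) to the two convex sets defining the shell, after translating and scaling them. As $q^2\le\nu$, this gives
$$\mathbb P\big(W_1+W_2\in B_{2\|S_1\|}\mid S_1\big)\le\alpha(1+8\|S_1\|^3)+C_\nu n^{-1/2}.$$
Expanding the fourth power gives $\mathbb E\|S_1\|^4\le3\nu$, so taking expectations bounds this term as required. The case $j=2$ is the same, since $n_1\ge n/3$. ∎

### A.3 Proofs for Section 4.1

**Proof of Lemma 2.** Write $\theta_0=\theta^a$, $f_\theta=m_\theta-m_{\theta_0}$ and $\Delta=\hat\theta-\theta_0$.

*Constants.* Assumption 1 gives $\|\nabla m_{\theta_0}\|\le K$ and $P\nabla m_{\theta_0}=0$. It also gives
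$$q\mu\le\operatorname{tr}\Sigma\le c_0^2,\qquad \|V\|\le c_0,\qquad \mu\|\theta-\theta_0\|^2\le Pf_\theta\le c_0\|\theta-\theta_0\|.$$
Hence $q$, $\operatorname{diam}\Theta$, $\|V^{-1}\|$, $\|M\|$ and $\|M^{-1}\|$ are at most $C$. The summands of $S$ are centered with norm at most $C(K+1)$, and those of $W$ have covariance $I_q$. This proves the first assertion. Integrating the Hessian bounds along segments gives $\|\nabla m_\theta\|\le CK$ on $\Theta$. Thus $f_\theta$ is $CK$-Lipschitz in $\theta$, and $|f_\theta|\le CK$.

*Localization.* For $\rho\in(0,1]$, take a $\rho$-net $N\subset\Theta$ with at most $(C/\rho)^q$ points. Let $E$ be the event that
$$P_nK\le2c_0,\qquad \|U\|\le\rho\sqrt n,\qquad \max_{\theta\in N}(P-P_n)f_\theta\le\rho.$$
Chebyshev's inequality and a union bound give $\mathbb P(E^c)\le(C/\rho)^{q+2}/n$. Since $P_nf_{\hat\theta}\le0$, comparison with the nearest net point shows that, on $E$,
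$$\mu\|\Delta\|^2\le(P-P_n)f_{\hat\theta}\le C\rho.$$

*Linearization.* Since $P_n\nabla m_{\hat\theta}=0$, Taylor's formula gives, on $E$,
$$\big\|P_n\nabla m_{\theta_0}+(V+U/\sqrt n)\Delta\big\|\le c_0\|\Delta\|^2.$$
Multiply the vector on the left by $\sqrt n\,M^{-1}V^{-1}$ and use $\sqrt n\|\Delta\|\le C\|X\|$ to get
$$\|X-W\|\le C\big(\|U\|/\sqrt n+\|\Delta\|\big)\|X\|.\tag{4}$$
The coefficient of $\|X\|$ is at most $C\sqrt\rho$, with $C$ independent of $\rho$. Fix $\rho=\rho(\mu,c_0)$ so that this is at most $\frac12$. Then $\mathbb P(E^c)\le C/n$, and on $E$ we have $\|X\|\le2\|W\|$ and $\|\Delta\|\le C\|W\|/\sqrt n$. Substituting these bounds into (4) completes the proof. ∎

**Proof of Theorem 1.** Since $\|S\|=O_P(1)$, Lemma 2 and the central limit theorem give $X\to Y$ in distribution. By the definition of $\ell^a$ and Taylor's formula,
$$\sqrt n\,\ell^a=(M^a\nabla F(\theta^a))^\top X,\qquad T^a=\tfrac12X^\top M^aH^aM^aX+o_P(1).$$
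All the limits now follow from (1). The ordering in part 1 holds because $\theta^{\rm IEO}$ minimizes $F\ge0$. The ordering in part 2 is Jensen's inequality. ∎

**Proof of Proposition 1.** The first step is the Cramér–Rao argument, used for this purpose by Elmachtoub et al. (2023). Let $\psi^a=\nabla m^a_\theta$ at $\theta=\theta^{\rm ETO}$. For all $\theta$,
$$\int p_\theta=1,\qquad \nabla_{\theta'}v(w_{\theta'},\theta)\big|_{\theta'=\theta}=0.$$
These identities and their derivatives at $\theta^{\rm ETO}$ give $\tilde P\psi^a=0$ and $\tilde P[\psi^a(\psi^{\rm ETO})^\top]=\tilde V^a$ for both $a$. Therefore
$$(\tilde M^{\rm IEO})^2-(\tilde M^{\rm ETO})^2=\operatorname{var}_{\tilde P}\big((\tilde V^{\rm IEO})^{-1}\psi^{\rm IEO}-(\tilde V^{\rm ETO})^{-1}\psi^{\rm ETO}\big)\ge0.$$
Put $H=H^{\rm IEO}$. For symmetric $M$, the matrices $MHM$ and $H^{1/2}M^2H^{1/2}$ have the same eigenvalues. The min–max principle then gives $\tau_3\ge0$.

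Next, $V^{-1}-\tilde V^{-1}=V^{-1}(\tilde V-V)\tilde V^{-1}$ has norm at most $b^2B_0$. Changing one factor of $V^{-1}\Sigma V^{-1}$ at a time gives $\|(M^a)^2-(\tilde M^a)^2\|\le3b^4B_0$. By the same eigenvalue identity and Weyl's inequality, the ordered eigenvalues of $M^aHM^a$ are within $3b^5B_0$ of the $\tilde d^a_j$. For ETO, replacing $H$ by $H^{\rm ETO}$ moves them by at most $\|M^{\rm ETO}\|^2B_0\le b^3B_0$. The three errors sum to at most $7b^5B_0$. ∎

### A.4 Proofs for Section 4.2

**Proof of Lemma 3.** Fix $t$. Put $h_r=Cr^2/\sqrt n$, with $C$ from Lemma 2, and $e_r=8\eta r^k/\sqrt n$. Define the convex sets
$$\begin{aligned}
A_r^+&=\{g<t+e_r\}^{h_r}=\Big\{x:\min_{\|y\|\le h_r}g(x+y)<t+e_r\Big\},\\
A_r^-&=\{g<t-e_r\}^{-h_r}=\Big\{x:\max_{\|y\|\le h_r}g(x+y)<t-e_r\Big\}.
\end{aligned}$$
The shells $B_r=A_r^+\setminus A_r^-$ increase with $r$. They are jointly Borel in $(x,r)$ because $g$ is continuous.

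On $E$, with $r=\|S\|$, we have $\|X-W\|\le h_r$ and $|T-g(X)|\le e_r$. If $W\in A_r^-$, then $T$ and $g(W)$ are both less than $t$. If $W\notin A_r^+$, both are at least $t$. Hence
$$|\mathbb P(T\ge t)-\mathbb P(g(W)\ge t)|\le\mathbb P(E^c)+\mathbb P(W\in B_{\|S\|}).\tag{5}$$

For fixed $r$, the shell $B_r$ is covered by $\{t-e_r\le g<t+e_r\}$ and the two boundary layers $A^{h_r}\setminus A^{-h_r}$ with $A=\{g<t\pm e_r\}$. The first set is empty if $\eta=0$. By the density bound, and by (3) after translating and scaling,
$$\mathbb P(x+sY\in B_r)\le2\beta e_r+Ch_r\le C(1+\beta\eta)(1+r^3)/\sqrt n.$$
Lemma 1 now bounds (5) by $C(1+\beta\eta)/\sqrt n$. Finally, apply (2) to the convex set $\{g<t\}$ to replace $g(W)$ by $g(Y)$. ∎

**Proof of Proposition 2.** Each part is an application of Lemma 3. We drop superscripts.

(i) Take $g(x)=(M\nabla F(\theta^{\rm ETO}))^\top x$ and $T=g(X)$, so that $\eta=0$.

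(ii) Keep this $g$ and take $T=\sqrt n(R-\kappa)$. Taylor's formula gives $k=2$ and $\eta=L_2\|M\|^2/2$. We may take $\beta=1/\sigma$.

(iii) Since $\ell^{\rm IEO}=0$, we have $R-\kappa\le L_2\|M\|^2\|X\|^2/(2n)$. The event in question therefore implies $\|X\|^2\ge y$, where $y=2\sqrt n\,t/(L_2\|M\|^2)$. Take $g(x)=\|x\|^2$ and $T=g(X)$, and use
$$\mathbb P(\|Y\|^2\ge y)\le q\,\mathbb P(Y_1^2\ge y/q)\le2qe^{-y/(2q)}.$$

(iv) Let $Q(x)=\frac12x^\top MHMx$ and $\eta_0=L_1\|M\|^3/6$. Then $Q(Y)$ has the law of $\mathbb G^a$, and Taylor's formula gives
$$|T^a-Q(X)|\le\eta_0\|X\|^3/\sqrt n.$$

For $q\ge2$, take $g=Q$, $k=3$ and $\eta=\eta_0$. To find $\beta$, rotate so that $Q(y)=\frac12\sum_jd_jy_j^2$, and condition on all coordinates of $x+sY$ except the first two. Their joint density is at most $2/\pi$. The ellipse $\frac12(d_1y_1^2+d_2y_2^2)\le t$ has area $2\pi t_+/\sqrt{d_1d_2}$, where $t_+=\max(t,0)$. So we may take $\beta=4/\sqrt{d_1d_2}$.

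For $q=1$, take $g(x)=\sqrt{Q(x)}=\sqrt{d_1/2}\,|x|$ and $T=\sqrt{(T^a)_+}$. If $X=0$, then $T=g(X)=0$. Otherwise,
$$|T-g(X)|\le\frac{|T^a-Q(X)|}{g(X)}\le\eta_0\sqrt{2/d_1}\;\frac{X^2}{\sqrt n}.$$
We may take $k=2$ and $\beta=2\sqrt{2/d_1}$, so that $\beta\eta=4\eta_0/d_1$. For $t>0$, the events $\{T^a\ge t\}$ and $\{T\ge\sqrt t\}$ coincide, which gives the claim. ∎

**Recovering the bounds stated in ELLZ.** Their bounds contain a term $C'q^{9/4}/\sqrt n$, where $C'$ depends only on the regularity constants. This term absorbs $C/\sqrt n$, which settles (i) and (iii).

Put $\Lambda=\log(en)$ and $\lambda_j=d_j/2$. Their additional terms for (ii), for (iv) with $q\ge2$, and for (iv) with $q=1$ are, respectively,
$$\frac{qL_2\|M\|^2\Lambda}{\sigma\sqrt n},\qquad
\frac{q^{3/2}L_1\|M\|^3\Lambda^{3/2}}{\big(\sum_{j\ge1}\lambda_j^2\sum_{j\ge2}\lambda_j^2\big)^{1/4}\sqrt n},\qquad
\Big(\frac{L_1\|M\|^3\Lambda^{3/2}}{\lambda_1\sqrt n}\Big)^{1/2}.$$
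Write our corresponding bound as $C(1+x)/\sqrt n$. Since $\sum_{j\ge1}\lambda_j^2\sum_{j\ge2}\lambda_j^2\le q^2\lambda_1^2\lambda_2^2$, each displayed term is at least $\min(1,x\Lambda/\sqrt n)$.

Every error is at most $1$. If $\Lambda\ge C$, it is therefore at most $C/\sqrt n+\min(1,x\Lambda/\sqrt n)$. If $\Lambda<C$, it is at most $e^{C/2}/\sqrt n$. Their bounds thus follow for every $n$.

### A.5 Proofs for Section 4.3

Both regrets are at least $\min_\Theta F=\kappa^{\rm IEO}$. This proves Case 1 of both theorems.

**Proof of Theorem 2.** By the definitions of the error terms,
$$\mathbb P(R^{\rm ETO}\ge t)\ge\Phi\big(\sqrt n(\kappa^{\rm ETO}-t)/\sigma\big)-G_n^{\rm ETO},\qquad \mathbb P(R^{\rm IEO}\ge t)=G_n^{\rm IEO}(\sqrt n\,u).$$
Subtract, and use $1-\Phi(x)\le e^{-x^2/2}$ for $x\ge0$. ∎

**Proof of Theorem 3.** Since $0<d_j^{\rm ETO}\le\tau_6$, we have $\gamma d_j^{\rm ETO}\le d_j^{\rm ETO}+\tau_1\le d_j^{\rm IEO}$. Thus $\gamma\mathbb G^{\rm ETO}\le\mathbb G^{\rm IEO}$. Also, $\mathbb G^{\rm IEO}$ has no atoms, and $\{R^{\rm IEO}\ge t\}=\{T^{\rm IEO}\ge nu\}$. For $u>0$ and any $y\ge u/\gamma$, it follows that
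$$\begin{aligned}
\mathbb P(T^{\rm ETO}\ge ny)-\mathbb P(R^{\rm IEO}\ge t)
&\le\mathbb P(\mathbb G^{\rm IEO}\ge\gamma ny)-\mathbb P(\mathbb G^{\rm IEO}\ge nu)+D_n^{\rm ETO}+D_n^{\rm IEO}\\
&=-\mathbb P(nu\le\mathbb G^{\rm IEO}\le\gamma ny)+D_n^{\rm ETO}+D_n^{\rm IEO}.
\end{aligned}\tag{6}$$

In Case 2, take $y=u-\delta-\varepsilon$. The upper limit on $\varepsilon$ says exactly that $y>u/\gamma$. By (1), the event $R^{\rm ETO}\ge t$ implies $T^{\rm ETO}\ge ny$ or $\ell^{\rm ETO}\ge\varepsilon$. The latter has probability at most $C_n^{\rm ETO}+e^{-n\varepsilon^2/(2\sigma^2)}$. Adding this to (6) gives the claim.

In Case 3, quadratic growth gives $\mu\|\theta^{\rm ETO}-\theta^{\rm IEO}\|^2\le\delta=0$. Hence $\ell^{\rm ETO}=0$, and (6) with $y=u$ is the claim. ∎
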